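# Interpolating Between Policy Optimization and Global Optimization for Adversarial MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic tabular Markov decision processes (MDPs) with known transitions and adversarial losses, and ask what is gained by optimizing $K$ consecutive layers jointly. Policy optimization is the case $K=1$, and optimization over occupancy measures is the case $K=H$, where $H$ is the horizon. Under full information, we determine the minimax regret among all deterministic update rules whose decision at a layer ignores the losses $K$ or more layers before it. For Markov policies and $T\ge H^4$ episodes, this regret is $\widetilde\Theta(H\sqrt T\min\{\sqrt H,H/K\})$. Joint optimization therefore gives no polynomial improvement until $K$ exceeds $\sqrt H$. If the policy may remember its last $M\le K$ states, the term $\sqrt H$ becomes $\sqrt{H/M}$, so memory helps by a polynomial factor even though the environment is Markov. The improvement comes from a multi-step regularized value function, which also has a guarantee under bandit feedback.

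## 1 Introduction

We study online learning in an MDP with $S$ states, $A$ actions, and horizon $H$, whose loss function changes arbitrarily over $T$ episodes. Performance is measured by the regret against the best fixed policy.

Two kinds of algorithms dominate this subject. *Global optimization* treats all $H$ layers in one convex program. With known transitions and full information, it attains the optimal regret $\widetilde O(H\sqrt T)$ (Zimin and Neu, 2013). *Policy optimization* treats one layer at a time, from the last to the first. Its best-known regret in the same setting is $\widetilde O(H^{3/2}\sqrt T)$ (Schlisselberg et al., 2026).

The regularized $Q$-functions of Li and Tsuchiya (2026a) connect the two. Each state solves a small regularized problem and passes its optimal value to the preceding layer, and together these problems perform one global mirror descent step. Nothing in this recursion requires the small problem to cover only one layer. It could cover $K$ layers, and for $K=H$ it would be a global optimization. One might expect the regret to improve steadily as $K$ grows, which raises the following question.

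> *How many layers must be optimized together before the regret improves on that of policy optimization?*

### 1.1 Contributions of this paper

For Markov policies, the answer is $\sqrt H$. We say that an algorithm has *window* $K$ if its decision rule at layer $h$ is determined by the past losses on layers $h-K+1,\dots,H-1$. It has *memory* $M$ if that rule reads only the last $M$ states of the current episode. For $1\le M\le K\le H$, we show that the minimax regret under full information is

$$
\widetilde\Theta\big(\Gamma H\sqrt T\big),\qquad \Gamma=\min\Big\{\frac HK,\ \sqrt{\frac HM}\Big\}. \tag{1}
$$

The upper bound holds on every MDP (Theorem 5.1). The lower bound holds for $T\ge H^4$ on an MDP with two actions and $O(H^{3/2})$ states (Theorem 6.1). It covers every deterministic update rule with the given window and memory, whatever regularizers, learning rates, or bonuses it uses. Table 1 lists the main cases.

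**Table 1.** Regret with known transitions and full information, for $S$ and $A$ polynomial in $H$, up to logarithmic factors.

| Reference | Window | Memory | Upper bound | Lower bound |
|---|---|---|---|---|
| Even-Dar et al. (2009) | $1$ | $1$ | $H^2\sqrt T$ | — |
| Schlisselberg et al. (2026) | $1$ | $1$ | $H^{3/2}\sqrt T$ | $H\sqrt T$ |
| Zimin and Neu (2013) | $H$ | $1$ | $H\sqrt T$ | $H\sqrt T$ |
| **This work** | $K\le\sqrt H$ | $1$ | $H^{3/2}\sqrt T$ | $H^{3/2}\sqrt T$ |
| **This work** | $K\ge\sqrt H$ | $1$ | $H^2\sqrt T/K$ | $H^2\sqrt T/K$ |
| **This work** | $K$ | $K$ | $\sqrt{H^3T/K}$ | $\sqrt{H^3T/K}$ |

The rate (1) also separates Markov policies from policies with memory. At $K=\sqrt H$, the best Markov algorithm has regret $H^{3/2}\sqrt T$, while remembering one earlier state gives $H^{5/4}\sqrt T$. Every policy does have a Markov policy with the same occupancy measure, but computing it requires visitation probabilities, and these depend on losses outside the window.

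The lower bound has three ingredients. First, the adversary can force each layer to play its posterior estimate of a random comparator, at no expected cost to that comparator. Second, earlier layers learn about the comparator slightly sooner than later layers, and the adversary correlates the final losses with the resulting disagreements. Third, a Markov policy on a line nearly preserves the quantile of its state. The effects of $n$ disagreements therefore survive to the end of the episode, and each costs $\Omega(H\sqrt T)$.

Under bandit feedback, our multi-step update has expected regret $\widetilde O(\sqrt{HS(H/M+A)T})$ (Theorem 5.2). This is the rate of Li and Tsuchiya (2026a) at $M=1$ and the minimax rate once $M\ge H/A$.

## 2 Related work

**Adversarial MDPs.** Even-Dar et al. (2009) run an experts algorithm at every state, and Zimin and Neu (2013) run entropic mirror descent over occupancy measures. For known transitions and bandit feedback, Li and Tsuchiya (2026a) obtain regret $\widetilde O(\sqrt{HS(H+A)T})$ with local updates, against the minimax rate $\sqrt{HSAT}$. Their update is mirror descent with the conditional entropy (see also Neu et al., 2017), and Lemma 5.4 extends their analysis to blocks of layers. The minimax rate for unknown transitions has since been determined up to logarithmic factors (Li and Tsuchiya, 2026b; Zhang, 2026).

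**Limits of local updates.** The closest work is that of Schlisselberg et al. (2026). They introduce *downstream-dependent* algorithms and ask for one with regret $\widetilde O(H\sqrt T)$. Their lower bound applies to all algorithms and reaches $H^{3/2}\sqrt T$ only with exponentially many states. The case $K=M=1$ of Theorem 6.1 answers their question negatively for deterministic rules that ignore earlier losses. Their reduction for unknown transitions needs independence from earlier transition estimates, a different restriction that we do not study. In combinatorial prediction, exponential weights can be worse than entropic mirror descent on the marginals (Koolen et al., 2010; Audibert et al., 2014). Those results concern a specific algorithm.

**Multi-step methods.** Multi-step improvement has been studied for fixed losses (Efroni et al., 2018; Protopapas and Barakat, 2024; DeWeese and Qu, 2026). Committing to a policy for several steps is a form of the options of Sutton et al. (1999). We know of no earlier regret trade-off in the number of jointly optimized layers.

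**Ideas behind the lower bound.** A signal whose drift is proportional to an observer's estimation error appears in the insider trading model of Kyle (1985). We use a nested family of such observers. The replacement of crossing paths by a noncrossing flow with the same marginals underlies rectified flows (Liu et al., 2023). The Pythagorean step in Lemma 6.2 is the one used in the noncommutative union bound of Sen (2012).

## 3 Preliminaries

The state space $\mathcal S$ is divided into layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$, followed by a terminal state $s_H$. There are $S=|\mathcal S|$ states and $A\ge2$ actions. The kernel $P$ is known and moves from each layer to the next. Loss functions $\ell_1,\dots,\ell_T:\mathcal S\times\mathcal A\to[0,1]$ are fixed in advance. In episode $t$, the learner plays a policy $\pi_t$ and then observes $\ell_t$. Under bandit feedback, which appears only in Theorem 5.2, it observes $\ell_t$ at the visited pairs.

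We write $q^\pi(s)$ and $q^\pi(s,a)$ for visitation probabilities, and $V^\pi(s;\ell)$ for the expected loss of a Markov policy $\pi$ from $s$. The regret is

$$
\operatorname{Reg}_T=\sum_{t=1}^T\langle q^{\pi_t},\ell_t\rangle-\min_\pi\sum_{t=1}^T\langle q^\pi,\ell_t\rangle,
$$

and $\mathring\pi$ denotes a Markov policy attaining the minimum.

**Additional notation.** Let $[N]=\{1,\dots,N\}$ and $\iota=\log(SA)$. For a bounded random variable $X$ and $\rho>0$, let $\operatorname{smin}_\rho(X)=-\rho^{-1}\log\mathbb E[e^{-\rho X}]$. If $X\ge0$, then Jensen's inequality and $e^{-x}\le1-x+x^2/2$ give

$$
\max\Big\{0,\ \mathbb E[X]-\frac\rho2\mathbb E[X^2]\Big\}\le\operatorname{smin}_\rho(X)\le\mathbb E[X]. \tag{2}
$$

If $X$ lies in an interval of length $r$, then Hoeffding's lemma gives

$$
\operatorname{smin}_\rho(X)\ge\mathbb E[X]-\rho r^2/8. \tag{3}
$$

### 3.1 Windows and memory

**Definition 3.1.** Let $1\le M\le K\le H$. A *$(K,M)$-algorithm* satisfies the following for every episode $t$ and layer $h$, with negative layer indices omitted.

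1. Its decision rule at layer $h$ maps the states $(s_{h-M+1},\dots,s_h)$ of the current episode to a distribution over actions.
2. This rule is a deterministic function of the restrictions of $\ell_1,\dots,\ell_{t-1}$ to layers $h-K+1,\dots,H-1$. The function may depend arbitrarily on $t$, $T$, and the whole kernel $P$.

Only the update is required to be deterministic, and the policies may be stochastic. The algorithms of Even-Dar et al. (2009) and Schlisselberg et al. (2026) are $(1,1)$-algorithms in this setting. So is the update of Li and Tsuchiya (2026a) when it is run on the true losses. Any deterministic method that processes blocks of $K$ layers from last to first has window $K$, regardless of the computation inside a block.

## 4 Regularized block updates

This section defines the update used by both of our algorithms. A *block* is an interval of layers $B=\{b,\dots,b'-1\}$. Its *entry states* are $\mathcal S_b$ and its *exit states* are $\mathcal S_{b'}$. An entry distribution and a policy on $B$ generate a *flow*

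$$
q=(q_{\rm in},q_b,\dots,q_{b'-1},q_{\rm out}),
$$

which lists the laws of the entry state, the state-action pair at each layer, and the exit state. Flows form a polytope $\Omega_B$. Each flow is generated from $q_{\rm in}$ by its *induced policy* $\pi(a\mid s)\propto q_h(s,a)$, taken to be uniform at states of zero mass. For an entry state $s$, let $\Omega_s$ be the set of flows starting at $s$, with the component $q_{\rm in}$ removed.

Let $\Omega$ be one of these polytopes, and give each component $j$ a weight $w_j>0$. Define

$$
\psi(q)=\sum_jw_j\sum_zq_j(z)\log q_j(z),\qquad D_\psi(q,q')=\sum_jw_j\operatorname{KL}(q_j\,\|\,q'_j).
$$

Start from the minimizer $q_1$ of $\psi$ on $\Omega$. Given a cost vector $c_t=(c_{t,j})_j$, compute

$$
\hat c_t=\min_{q\in\Omega}\Big\{\langle q,c_t\rangle+\frac1\eta D_\psi(q,q_t)\Big\}, \tag{4}
$$

and let $q_{t+1}$ be the minimizer. We use two standard properties of this update, proved in Appendix A.

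**Lemma 4.1.** For any costs and every $q\in\Omega$,

$$
\sum_{t=1}^T\hat c_t\le\sum_{t=1}^T\langle q,c_t\rangle+\frac{\|w\|_1\iota}{\eta}. \tag{5}
$$

Moreover, with $z_j\sim q_{t,j}$,

$$
\hat c_t\ge\sum_j\operatorname{smin}_{\eta/w_j}\big(c_{t,j}(z_j)\big). \tag{6}
$$

## 5 Main algorithms

### 5.1 Algorithm design

The first algorithm learns one Markov policy per block. The block cannot see its true entry distribution, so it learns an entry distribution as well, shifting weight toward the states from which it has high regret.

> **Algorithm 1 (Markov blocks).** Divide the layers into $m=\lceil H/K\rceil$ blocks of length at most $K$. Each block $B$ keeps a flow in $\Omega_B$, with weights $(H,1,\dots,1,H)$. In episode $t$:
>
> 1. Play the Markov policy $\pi_t$ induced by the current flows.
> 2. Compute $V_t=V^{\pi_t}(\cdot\,;\ell_t)$.
> 3. Update each block by (4) with the cost $c_t=(-V_t,\ell_t,\dots,\ell_t,V_t)$.

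The second algorithm learns one policy per entry state and passes regularized values backward.

> **Algorithm 2 (Multi-step regularized values).** Divide the layers into $m$ blocks of length at most $M$. Each entry state $s$ keeps a flow $q_t^s\in\Omega_s$, with weights $(1/M,\dots,1/M,1)$. In episode $t$:
>
> 1. On entering a block at $s$, follow the policy induced by $q_t^s$ until the block ends.
> 2. Set $\hat V_t(s_H)=0$ and process the blocks from last to first. Update each $q_t^s$ by (4) with the cost $(\ell_t,\dots,\ell_t,\hat V_t)$, and let $\hat V_t(s)$ be the optimal value.

In both algorithms, the flows of a block depend only on the losses in that block and later ones. Hence Algorithm 1 is a $(K,1)$-algorithm and Algorithm 2 is an $(M,M)$-algorithm. For $M\le K$, both are $(K,M)$-algorithms.

### 5.2 Regret upper bounds

**Theorem 5.1.** Let $1\le M\le K\le H$. With a suitable learning rate, one of Algorithms 1 and 2 satisfies, on every MDP and every loss sequence,

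$$
\operatorname{Reg}_T\le4\,\Gamma H\sqrt{T\iota}.
$$

Under bandit feedback, we run Algorithm 2 on $\hat\ell_t(s,a)=\mathbb I_t(s,a)\ell_t(s,a)/q^{\pi_t}(s,a)$, where $\mathbb I_t(s,a)$ indicates a visit and $0/0=0$.

**Theorem 5.2.** Under bandit feedback, Algorithm 2 with suitable blocks and learning rate satisfies

$$
\mathbb E[\operatorname{Reg}_T]\le5\sqrt{HS(H/M+A)T\iota}.
$$

The importance weights depend on earlier layers, as they do in Li and Tsuchiya (2026a). The bandit version is therefore outside Definition 3.1, and we claim no matching trade-off for it.

### 5.3 Regret analysis

**Lemma 5.3 (Markov blocks).** Algorithm 1 satisfies $\operatorname{Reg}_T\le(2m+1)H\,(\iota/\eta+\eta T/8)$.

*Proof.* Fix a block with current flow $q_t$. Since $\pi_t$ generates $q_t$ from $q_{t,\rm in}$, the Bellman equations for $V_t$ give $\langle q_t,c_t\rangle=0$. Component $j$ of $c_t$ lies in an interval of length $w_j$, so (3) and (6) give $\hat c_t\ge-\eta\|w\|_1/8$.

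Let $\mathring q$ be the flow through the block when $\mathring\pi$ is run from $s_0$. By (5),

$$
-\sum_{t=1}^T\langle\mathring q,c_t\rangle\le\|w\|_1\Big(\frac\iota\eta+\frac{\eta T}8\Big).
$$

Now sum over the blocks. The exit term of each block cancels the entry term of the next, so the left sides add up to $\operatorname{Reg}_T$. The weights add up to $(2m+1)H$. ∎

For Algorithm 2, let $L_t(s)=\sum_{h\in B}\langle q^s_{t,h},\ell_t\rangle$ be the expected loss inside the block $B$ entered at $s$. Let $Y_t$ be the sum of $L_t$ over the entry states of an auxiliary trajectory of $\pi_t$. We write $\mathbb E_{\pi_t}$ for the expectation over this trajectory alone.

**Lemma 5.4 (Multi-step regularized values).** For arbitrary nonnegative inputs $\ell_t$ and every Markov policy $\pi$, Algorithm 2 satisfies

$$
\sum_{t=1}^T\langle q^{\pi_t}-q^\pi,\ell_t\rangle\le\frac{2m\iota}\eta+\frac\eta2\sum_{t=1}^T\Big(M\langle q^{\pi_t},\ell_t^2\rangle+\mathbb E_{\pi_t}[Y_t^2]\Big).
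$$

*Proof.* At each entry state $s$, apply (5) to the flow generated by $\pi$ from $s$, noting that $\|w\|_1\le2$. Multiply by $q^\pi(s)$ and sum over all entry states. The intermediate values cancel, leaving

$$
\sum_{t=1}^T\big(\hat V_t(s_0)-\langle q^\pi,\ell_t\rangle\big)\le\frac{2m\iota}\eta. \tag{7}
$$

Next, let $\widetilde L_t(s)=\sum_{h\in B}\operatorname{smin}_{\eta M}(\ell_t(z_h))$ with $z_h\sim q^s_{t,h}$. Let $\widetilde Y_t$ be the sum of $\widetilde L_t$ over the entry states of the auxiliary trajectory. Inequality (6) reads

$$
e^{-\eta\hat V_t(s)}\le e^{-\eta\widetilde L_t(s)}\,\mathbb E_{s'\sim q^s_{t,\rm out}}\big[e^{-\eta\hat V_t(s')}\big].
$$

Iterating over the blocks gives $\hat V_t(s_0)\ge\operatorname{smin}_\eta(\widetilde Y_t)$. By (2), we have $0\le\widetilde Y_t\le Y_t$ and

$$
\mathbb E_{\pi_t}[\widetilde Y_t]\ge\langle q^{\pi_t},\ell_t\rangle-\frac{\eta M}2\langle q^{\pi_t},\ell_t^2\rangle.
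$$

Applying (2) once more, to $\widetilde Y_t$, yields

$$
\langle q^{\pi_t},\ell_t\rangle-\hat V_t(s_0)\le\frac{\eta M}2\langle q^{\pi_t},\ell_t^2\rangle+\frac\eta2\mathbb E_{\pi_t}[Y_t^2].
$$

Summing over $t$ and adding (7) proves the lemma. ∎

*Proof of Theorem 5.1.* In Lemma 5.3, take $\eta=\sqrt{8\iota/T}$ and use $2m+1\le5H/K$. This bounds the regret of Algorithm 1 by $4(H/K)H\sqrt{T\iota}$.

For Algorithm 2, take $m=\lceil H/M\rceil\le2H/M$. For losses in $[0,1]$, Lemma 5.4 gives $\operatorname{Reg}_T\le2m\iota/\eta+\eta H^2T$. With $\eta=\sqrt{2m\iota/(H^2T)}$, this is at most $4\sqrt{H/M}\,H\sqrt{T\iota}$. Use the algorithm with the smaller bound. ∎

Theorem 5.2 is proved in Appendix B.

## 6 Regret lower bound

**Theorem 6.1.** For all $1\le M\le K\le H$, there is an MDP with $A=2$ and $S\le6H^{3/2}$ with the following property. For every $T\ge H^4$ and every $(K,M)$-algorithm, some loss sequence gives

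$$
\operatorname{Reg}_T\ge10^{-5}\,\Gamma H\sqrt T.
$$

If $\Gamma<24$, the usual two-expert argument suffices. Let the first action select one of two disjoint paths, whose per-step losses in episode $t$ are $(1\pm\xi_t)/2$ for independent uniform signs $\xi_t$. Every algorithm has expected regret $\frac H2\mathbb E|\sum_t\xi_t|\ge H\sqrt{T/8}$, by Khintchine's inequality.

From now on, assume $\Gamma\ge24$ and set

$$
n=\lfloor\Gamma/24\rfloor,\qquad N=64n,\qquad\varepsilon=\frac1{128n}.
$$

### 6.1 The MDP

Each layer after the first is a copy of $[2N]$, and the actions are $0$ and $1$. Both actions at $s_0$ lead to a uniform position in $[N]$. Every other layer has one of three types:

- An *idle* layer keeps the position $x$ unchanged.
- A *right* layer sends $(x,a)$ to $\min\{x+a,2N\}$.
- A *left* layer sends $(x,a)$ to $\max\{x-a,1\}$.

Right and left layers are called *active*. A *leg* begins with $K$ idle layers and continues with $N$ groups, each consisting of $M-1$ idle layers followed by one active layer. An *outward* leg uses right layers, and a *return* leg uses left layers. After layer $0$, the MDP contains the legs

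$$
\mathrm{Out}_1,\ \mathrm{Ret}_1,\ \dots,\ \mathrm{Out}_n,\ \mathrm{Ret}_n,
$$

followed by a *tail* of $H'=H-1-2n(K+NM)$ idle layers. Since $2nK\le H/12$, $2nNM\le2H/9$, and $H\ge576$, we have $H'\ge H/2$. Also, $S\le2NH\le6H^{3/2}$.

At an active layer, the last $M$ positions are all equal. A policy with memory $M$ therefore acts as a Markov policy there, and we write $\pi(s)$ for its probability of action $1$. Actions at the other layers will have no effect.

**Reference policies.** Give the active layers of an outward leg the offsets $l=0,\dots,N-1$, and those of a return leg the offsets $l=N,\dots,1$. For $p\in[0,1]$ and $0\le l\le N$, let

$$
\mu_l^p=(1-p)\operatorname{Unif}\{1,\dots,N\}+p\operatorname{Unif}\{l+1,\dots,l+N\}.
$$

The distribution $\mu_0=\mu_0^p$ does not depend on $p$. At offset $l$, the *rule with parameter $p$* takes action $1$ with probability $0$ if $x\le l$, with probability $p$ if $l<x\le N$, and with probability $1$ if $x>N$. If the position has law $\mu_l^p$, then the state-action pair has law

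$$
\nu_l^p(x,0)=\frac{1-p}N\mathbb 1\{x\le N\},\qquad\nu_l^p(x,1)=\frac pN\mathbb 1\{l<x\le l+N\}. \tag{8}
$$

The next position has law $\mu^p_{l+1}$ on an outward leg and $\mu^p_{l-1}$ on a return leg. Note that $\nu_l^p$ is affine in $p$.

For $\alpha,\beta\in[1/4,3/4]^n$, let $\pi^{\alpha,\beta}$ use the parameter $\alpha_i$ on $\mathrm{Out}_i$ and $\beta_i$ on $\mathrm{Ret}_i$. Put $f(x)=\min\{(x-\frac12)/N,1\}$, and let $F(\pi)$ be the expectation of $f$ at the tail position under $\pi$. If $\alpha=\beta$, each return leg restores $\mu_0$, so $F(\pi^{\alpha,\alpha})=1/2$. The next lemma shows that every discrepancy between $\alpha$ and $\beta$ reaches the tail.

**Lemma 6.2 (Discrepancies persist).** Suppose that $|\alpha_i-\beta_i|\le2\varepsilon$ for all $i$. Then

$$
F(\pi^{\alpha,\beta})-\frac12=\sum_{i=1}^n\kappa_i(\alpha_i-\beta_i),
$$

where $\kappa_i\ge1/4$ and $\kappa_i$ depends only on $\beta_i$ and $(\alpha_j,\beta_j)_{j>i}$.

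*Proof.* Let $W_i(x)$ be the expectation of $f$ at the tail when $\pi^{\alpha,\beta}$ starts from position $x$ at the beginning of $\mathrm{Ret}_i$. Starting from $\mu_0$ just before $\mathrm{Out}_i$ gives the expectation $\langle\mu_N^{\alpha_i},W_i\rangle$. Starting from $\mu_0$ just after $\mathrm{Ret}_i$ gives $\langle\mu_N^{\beta_i},W_i\rangle$. The differences of these quantities telescope over $i$, which proves the identity with

$$
\kappa_i=\langle\mu_N^1-\mu_N^0,W_i\rangle.
$$

This coefficient has the stated dependence. To bound it, we pass to quantiles.

For a distribution $\mu$ on $[2N]$, divide $[0,1)$ into consecutive intervals $J_\mu(x)$ of length $\mu(x)$. For $W:[2N]\to[0,1]$, let $W^\mu$ be the step function equal to $W(x)$ on $J_\mu(x)$. Define

$$
\operatorname{err}(W,\mu)=\|W^\mu-\mathrm{id}\|\le1,
$$

where $\mathrm{id}(y)=y$ and the norm is that of $L^2[0,1]$. We follow this error backward from the tail. At each layer, $W$ is the expected final value of $f$, and $\mu=\mu_l^p$ has the current offset and the parameter of the current leg. At the tail, $\operatorname{err}(f,\mu_0)^2=1/(12N^2)$. The error is unchanged by idle layers and by the passage from $\mathrm{Ret}_j$ to $\mathrm{Out}_{j+1}$.

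*Active layers.* Let $(W,\mu)$ and $(W',\mu')$ be the pairs before and after an active layer. Positions move by at most one, all in the same direction, so $x_1<x_2$ implies $x_1'\le x_2'$ for their successors. The joint law of consecutive positions is therefore the monotone coupling, which gives $(x,x')$ probability $|J_\mu(x)\cap J_{\mu'}(x')|$.

It follows that $W^\mu=\Pi\,(W')^{\mu'}$, where $\Pi$ is the orthogonal projection that averages over each $J_\mu(x)$. These intervals have length at most $1/N$, so

$$
\operatorname{err}(W,\mu)^2=\big\|\Pi\big((W')^{\mu'}-\mathrm{id}\big)\big\|^2+\|\Pi\,\mathrm{id}-\mathrm{id}\|^2\le\operatorname{err}(W',\mu')^2+\frac1{12N^2}. \tag{9}
$$

*Turning points.* Between $\mathrm{Out}_j$ and $\mathrm{Ret}_j$, the function is $W_j$ and only the distribution changes. Let $\delta=|\alpha_j-\beta_j|$. Let $\phi$ be the piecewise linear function through $(0,0)$, $(1-\alpha_j,1-\beta_j)$, and $(1,1)$. Then

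$$
W_j^{\mu_N^{\alpha_j}}=W_j^{\mu_N^{\beta_j}}\circ\phi.
$$

We have $\|\phi-\mathrm{id}\|\le\delta$, and the slopes of $\phi^{-1}$ are at most $1+4\delta$. The triangle inequality and a change of variables give

$$
\operatorname{err}(W_j,\mu_N^{\alpha_j})\le\sqrt{1+4\delta}\,\operatorname{err}(W_j,\mu_N^{\beta_j})+\delta\le\operatorname{err}(W_j,\mu_N^{\beta_j})+6\varepsilon. \tag{10}
$$

*Combining the bounds.* From $\mathrm{Ret}_i$ onward there are fewer than $2nN$ active layers and fewer than $n$ turning points. For nonnegative $u,v,z$, we have $\sqrt{(u+v)^2+z}\le\sqrt{u^2+z}+v$. Hence (9) and (10) yield

$$
\operatorname{err}(W_i,\mu_N^{\beta_i})\le\sqrt{\frac n{6N}}+6n\varepsilon=\frac1{\sqrt{384}}+\frac3{64}<\frac1{10}.
$$

Let $\chi$ equal $-1/(1-\beta_i)$ on $[0,1-\beta_i)$ and $1/\beta_i$ on $[1-\beta_i,1)$. Then $\kappa_i$ is the inner product of $\chi$ with $W_i^{\mu_N^{\beta_i}}$. Direct computation gives $\langle\chi,\mathrm{id}\rangle=1/2$ and $\|\chi\|=(\beta_i(1-\beta_i))^{-1/2}\le5/2$. By the Cauchy–Schwarz inequality, $\kappa_i\ge\frac12-\frac52\cdot\frac1{10}=\frac14$. ∎

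### 6.2 The losses

We first construct a random process that does not depend on the algorithm. Set

$$
R=\frac1{32\varepsilon^2}=512n^2,\qquad\tau=\lfloor T/R\rfloor,\qquad\lambda=\frac1{4\varepsilon\sqrt\tau}.
$$

Since $T\ge H^4\ge512n^4H^2$, we have $\tau\ge n^2H^2$ and $R\tau\ge T/2$. Divide the first $R\tau$ episodes into $R$ epochs of length $\tau$. Any remaining episodes have zero loss.

For each $i\in[n]$, let $Z^i_0,\dots,Z^i_R$ be a symmetric random walk that starts at $1/2$, takes steps $\pm\varepsilon$, and is absorbed at $1/4$ and $3/4$. The $r$th steps of the $n$ walks are drawn at the start of epoch $r$, using fresh independent signs. In each episode $t$ we also draw a sign $\xi_t$, as follows.

For $t$ in epoch $r$ and $0\le i\le n$, let $\mathcal F_t^i$ be generated by

- the signs $\xi_1,\dots,\xi_{t-1}$,
- all $n$ walks up to time $r-1$, and
- the current values $Z_r^j$ for $j>i$.

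These sigma-algebras increase with $t$ and decrease with $i$. The largest, $\mathcal F_t^0$, contains everything drawn before $\xi_t$. For $i\in[n]$, define

$$
\alpha_{t,i}=Z^i_r,\qquad\beta_{t,i}=\mathbb E[Z^i_r\mid\mathcal F_t^i],\qquad\Delta_{t,i}=\alpha_{t,i}-\beta_{t,i}.
$$

The conditional expectation involves only variables already drawn. Given $\mathcal F_t^0$, draw $\xi_t\in\{-1,1\}$ with mean

$$
\theta_t=\lambda\sum_{i=1}^n\Delta_{t,i}.
$$

The value $Z^i_{r-1}$ is $\mathcal F^i_t$-measurable and lies within $\varepsilon$ of $Z^i_r$. Therefore

$$
|\Delta_{t,i}|\le2\varepsilon,\qquad\mathbb E[\Delta_{t,i}^2\mid\mathcal F_t^i]\le\varepsilon^2,\qquad|\theta_t|\le\frac n{2\sqrt\tau}\le\frac1{2H}. \tag{11}
$$

In particular, $\xi_t$ is well defined. Future steps of the walks have conditional mean zero, so

$$
\mathbb E[Z^i_R\mid\mathcal F_t^{i-1}]=\alpha_{t,i},\qquad\mathbb E[Z^i_R\mid\mathcal F_t^i]=\beta_{t,i}. \tag{12}
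$$

The single sign $\xi_t$ is correlated with all $n$ discrepancies, but it reveals each of them slowly.

**Lemma 6.3 (Slow revelation).** For all $t\le R\tau$ and $i\in[n]$,

$$
\mathbb E[\theta_t\Delta_{t,i}\mid\mathcal F_t^i]=\lambda\,\mathbb E[\Delta_{t,i}^2\mid\mathcal F_t^i],\qquad\mathbb E[\Delta_{t,i}^2]\ge\frac{\varepsilon^2}4.
$$

*Proof.* Each $\Delta_{t,j}$ is $\mathcal F_t^{j-1}$-measurable and has mean zero given $\mathcal F_t^j$. If $j>i$, then $\Delta_{t,j}$ is $\mathcal F_t^i$-measurable, so $\mathbb E[\Delta_{t,j}\Delta_{t,i}\mid\mathcal F_t^i]=0$. If $j<i$, the same conclusion follows by first conditioning on $\mathcal F_t^j$. This proves the identity.

By Chebyshev's inequality, a walk is absorbed by time $R$ with probability at most $16R\varepsilon^2=1/2$. In the first episode of epoch $r$ we have $\beta_{t,i}=Z^i_{r-1}$, and hence $\mathbb E[\Delta_{t,i}^2]\ge\varepsilon^2/2$.

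If $t$ and $t+1$ lie in the same epoch, then $\mathcal F^i_{t+1}$ is generated by $\mathcal F^i_t$ and $\xi_t$, and

$$
\mathbb E[\Delta_{t+1,i}^2]=\mathbb E[\Delta_{t,i}^2]-\mathbb E\big[(\beta_{t+1,i}-\beta_{t,i})^2\big].
$$

Given $\mathcal F_t^i$, the increment $\beta_{t+1,i}-\beta_{t,i}$ is the regression of $\Delta_{t,i}$ on $\xi_t$. This regression is affine because $\xi_t$ takes two values. Using the identity just proved and (11), we obtain

$$
\mathbb E\big[(\beta_{t+1,i}-\beta_{t,i})^2\mid\mathcal F_t^i\big]=\frac{\mathbb E[\theta_t\Delta_{t,i}\mid\mathcal F_t^i]^2}{\operatorname{Var}(\xi_t\mid\mathcal F_t^i)}\le\frac43\lambda^2\varepsilon^4=\frac{\varepsilon^2}{12\tau}.
$$

Thus $\mathbb E[\Delta_{t,i}^2]$ falls by at most $\varepsilon^2/12$ during an epoch. ∎

Now fix a $(K,M)$-algorithm, and let $\bar\pi_t=\pi^{\alpha_t,\beta_t}$. The earlier losses determine the algorithm's policy $\pi_t$. At active states, put

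$$
g_t(s,a)=\operatorname{sign}\big(\pi_t(s)-\bar\pi_t(s)\big)\,\big(a-\bar\pi_t(s)\big),
$$

and put $g_t=0$ elsewhere. Define

$$
\ell_t(s,a)=\begin{cases}\frac12\big(1+g_t(s,a)\big)&\text{on active layers},\\[2pt]\frac12\big(1+\xi_tf(s)\big)&\text{on the tail},\\[2pt]0&\text{otherwise}.\end{cases}
$$

These losses lie in $[0,1]$. The term $g_t$ penalizes every deviation from $\bar\pi_t$. Our comparator is the random policy $\pi^\star=\pi^{Z_R,Z_R}$, where $Z_R=(Z_R^1,\dots,Z_R^n)$. The next lemma is the only place where the window is used.

**Lemma 6.4 (The comparator pays no penalty).** For all $t\le R\tau$, we have $\mathbb E\langle q^{\pi^\star},g_t\rangle=0$.

*Proof.* For $0\le i\le n$, let $G_i$ consist of the active layers of $\mathrm{Ret}_i$ and $\mathrm{Out}_{i+1}$, omitting legs that do not exist. We claim that $g_t$ is $\mathcal F_t^i$-measurable on $G_i$, and argue by induction on $t$.

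Each leg begins with $K$ idle layers of zero loss. Hence the restriction of $\pi_t$ to $G_i$ is a function of the earlier losses on $G_i,\dots,G_n$ and on the tail. These are $\mathcal F_t^i$-measurable, by the induction hypothesis and because $\mathcal F_t^i$ contains the earlier signs. The restriction of $\bar\pi_t$ to $G_i$ depends only on $\beta_{t,i}$ and $\alpha_{t,i+1}$, which are also $\mathcal F_t^i$-measurable. This proves the claim.

Consider a layer of $G_i$ with offset $l$ that belongs to $\mathrm{Out}_j$ or $\mathrm{Ret}_j$. The state-action law of $\pi^\star$ there is $\nu_l^{Z_R^j}$. By (8) and (12), its conditional expectation given $\mathcal F_t^i$ is $\nu_l^p$, where $p$ is the parameter used by $\bar\pi_t$ on this layer. Under $\nu_l^p$, the action at $s$ has mean $\bar\pi_t(s)$, so $\langle\nu_l^p,g_t\rangle=0$. Together with the claim, this shows that every layer contributes zero in expectation. ∎

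### 6.3 Regret analysis

*Proof of Theorem 6.1.* Let

$$
d_t=\langle q^{\pi_t},g_t\rangle=\sum_{s\text{ active}}q^{\pi_t}(s)\,|\pi_t(s)-\bar\pi_t(s)|.
$$

Since $F(\pi^\star)=1/2$, the definition of the losses gives

$$
2\langle q^{\pi_t}-q^{\pi^\star},\ell_t\rangle=d_t-\langle q^{\pi^\star},g_t\rangle+H'\xi_t\Big(F(\pi_t)-\frac12\Big).
$$

The policy $\pi_t$ is $\mathcal F_t^0$-measurable, so we may replace $\xi_t$ by $\theta_t$ in expectation.

Replacing $\bar\pi_t$ by $\pi_t$ one layer at a time, from first to last, shows that $|F(\pi_t)-F(\bar\pi_t)|\le d_t$, because $f$ takes values in $[0,1]$. Moreover, $H'|\theta_t|\le1$ by (11). The penalty $d_t$ therefore outweighs anything the learner gains by deviating from $\bar\pi_t$. With Lemma 6.4, this gives

$$
2\,\mathbb E\langle q^{\pi_t}-q^{\pi^\star},\ell_t\rangle\ge H'\,\mathbb E\Big[\theta_t\Big(F(\bar\pi_t)-\frac12\Big)\Big].
$$

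By Lemma 6.2, we have $F(\bar\pi_t)-\frac12=\sum_i\kappa_{t,i}\Delta_{t,i}$, where $\kappa_{t,i}\ge1/4$ is $\mathcal F_t^i$-measurable. Lemma 6.3 then yields

$$
\mathbb E\Big[\theta_t\Big(F(\bar\pi_t)-\frac12\Big)\Big]=\lambda\sum_{i=1}^n\mathbb E\big[\kappa_{t,i}\Delta_{t,i}^2\big]\ge\frac{\lambda n\varepsilon^2}{16}.
$$

Sum over the $R\tau$ episodes, and use $H'\ge H/2$, $\varepsilon\sqrt R=1/\sqrt{32}$, and $R\tau\ge T/2$. We obtain

$$
\mathbb E[\operatorname{Reg}_T]\ge\frac{H'R\tau\lambda n\varepsilon^2}{32}=\frac{H'n}{128}\,\varepsilon\sqrt R\,\sqrt{R\tau}\ge\frac{nH\sqrt T}{2048}.
$$

Some realization of the losses attains at least this expectation. The algorithm is deterministic, so it has the same regret when that sequence is fixed in advance. Since $n\ge\Gamma/48$, the theorem follows. ∎

## 7 Conclusion

We determined how the full-information regret changes between policy optimization and global optimization. Markov algorithms stay at $H^{3/2}\sqrt T$ until their window reaches $\sqrt H$, and then improve in inverse proportion to the window. Multi-step regularized values avoid this plateau by remembering the state at which each block was entered.

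The lower bound uses deterministic updates and $T\ge H^4$. It does not cover updates that share private randomness across layers, or updates that learn about earlier layers from sampled trajectories. This paper leaves those cases, and memory longer than the window, unresolved.

## A Proofs deferred from Section 4

*Proof of Lemma 4.1.* Discard the coordinates that vanish on all of $\Omega$. Since $x\log x$ has derivative $-\infty$ at zero, every iterate is positive on the remaining coordinates. The optimality condition for (4) gives, for each $q\in\Omega$,

$$
\hat c_t\le\langle q,c_t\rangle+\frac1\eta\big(D_\psi(q,q_t)-D_\psi(q,q_{t+1})\big).
$$

The optimality of $q_1$ gives $D_\psi(q,q_1)\le\psi(q)-\psi(q_1)\le\|w\|_1\iota$, because each component has at most $SA$ coordinates. Summing over $t$ proves (5).

For (6), enlarge $\Omega$ in (4) to a product of simplices. This can only decrease the minimum, and the problem then separates over the components. By the Gibbs variational formula, the minimum for component $j$ is $\operatorname{smin}_{\eta/w_j}(c_{t,j}(z_j))$. ∎

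## B Proofs deferred from Section 5

*Proof of Theorem 5.2.* Among the residue classes modulo $M$, choose one whose layers in $\{1,\dots,H-1\}$ contain at most $S/M$ states in total. Start a block at each of these layers and at layer $0$. This gives $m\le3H/M$ blocks of length at most $M$. The set $\mathcal E$ of entry states other than $s_0$ has size at most $S/M$.

The iterates are positive on all feasible coordinates, so $\hat\ell_t$ is conditionally unbiased at every reachable pair. It is zero at all other pairs. Thus

$$
\mathbb E[\operatorname{Reg}_T]=\mathbb E\sum_{t=1}^T\langle q^{\pi_t}-q^{\mathring\pi},\hat\ell_t\rangle.
$$

We apply Lemma 5.4, with $L_t$ and $Y_t$ defined from $\hat\ell_t$, and expand $Y_t^2$. By the Cauchy–Schwarz inequality, the squared terms have total $\mathbb E_{\pi_t}$-expectation at most $M\langle q^{\pi_t},\hat\ell_t^2\rangle$. The cross terms add up to at most $2Y_t\sum_{s\in\mathcal E}L_t(s)$. Since $\mathbb E_{\pi_t}[Y_t]=\langle q^{\pi_t},\hat\ell_t\rangle\le H$, we obtain

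$$
\mathbb E_{\pi_t}[Y_t^2]\le M\langle q^{\pi_t},\hat\ell_t^2\rangle+2H\sum_{s\in\mathcal E}L_t(s).
$$

Given the earlier episodes, $\langle q^{\pi_t},\hat\ell_t^2\rangle$ has expectation at most $SA$, and each $L_t(s)$ has expectation at most $M$. Lemma 5.4 therefore gives

$$
\mathbb E[\operatorname{Reg}_T]\le\frac{6H\iota}{M\eta}+\eta TS(MA+H).
$$

With $\eta=\sqrt{6H\iota/(MTS(MA+H))}$, the right side equals $\sqrt{24HS(H/M+A)T\iota}$. ∎
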